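\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\title[Euler-Lagrange equations from a single variation]
{Euler-Lagrange equations for composition functionals
on time scales from a single variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Malinowska and Torres on the
Euler-Lagrange equation and the natural boundary conditions for functionals
$H\bigl(\int_a^b f(t,x^\sigma(t),x^\Delta(t))\Delta t\bigr)$
on an arbitrary time scale. The function $H$ is of class $C^1$, the
integrands satisfy the usual rd-continuity assumptions, and their partial
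derivatives are continuous uniformly in $t$. Along one explicit variation,
the derivative of the functional is a sum of three nonnegative terms. Their
vanishing gives the Euler-Lagrange equation, in integral form, and the two
boundary conditions. No fundamental lemma is used, and free and fixed
end-points need no separate treatment. Two such variations give the
multiplier rule for isoperimetric problems.
\end{abstract}

\maketitle


\section{Introduction}

Hilger's calculus on time scales \cite{Hilger,BP} treats differential,
difference and $q$-difference equations in a common language. Variational
problems in this setting were studied by Bohner \cite{Bohner} and, with
variable end-points, by Hilscher and Zeidan \cite{HZ}. On the real line,
Castillo, Luce\~no and Pedregal \cite{CLP} considered functions of several
integrals, such as products and quotients. Malinowska and Torres \cite{MT}
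joined the two subjects. Their main result, \cite[Theorem~3.2]{MT}, gives
the Euler-Lagrange equation and the natural boundary conditions for
\begin{equation*}
H\left(\int_a^b f(t,x^\sigma(t),x^\Delta(t))\Delta t\right),
\qquad f=(f_1,\ldots,f_n).
\end{equation*}
Dryl and Torres later added nabla integrals \cite{DT1,DT2}; see also their
survey \cite{DT3}.

The proofs in \cite{MT,DT1}, like the one for a single integral in
\cite[Theorem~2]{FT1}, have two stages. First, the variations that vanish
at both ends and the du Bois-Reymond lemma give an integral equation with an
unknown constant. Then this equation is put back into the first variation,
the end values are varied, and the constant is eliminated. We instead fix
the constant at the outset, by one linear equation, and use one variation
$h$. In the notation of Section~\ref{sec:EL},
\begin{equation*}
\frac{d}{d\varepsilon}\mathcal{L}[\tilde x+\varepsilon h]\Big|_{\varepsilon=0}
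=\alpha P(a)^2+\beta P(b)^2+\int_a^b(p-P)^2\,\Delta t ,
\end{equation*}
and the three assertions of the theorem say that the three terms on the
right are zero. The lemma and the whole second stage are no longer needed.

The idea of testing with an antiderivative in order to produce a square is
classical. When both ends are fixed, our $h$ is the test function in the
usual proof of the lemma of du Bois-Reymond \cite{DBR}, whose time scale
version is in \cite{Bohner}. What we add is a choice of constants that turns
the boundary terms into squares as well. Once the first variation is
computed, the entire theorem then takes about as much work as that lemma
alone. One may also regard $h$ as a Sobolev gradient in the sense of
Neuberger \cite{Neuberger} (see Remark~\ref{rem:linear}).

We read the statement in \cite{MT} as explained in \cite[Remark~3.1]{DT2}:
the partial derivatives of the integrands are continuous uniformly in $t$,
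and the delta derivative in the equation is understood through the integral
form. This matters in particular at the end-point $b$.
Remark~\ref{rem:reading} and Example~\ref{ex:uniform} show that the statement
is false if these conventions are simply dropped.

Section~\ref{sec:prelim} lists the facts on time scales that we use. In
Section~\ref{sec:EL} we prove the main result (Theorem~\ref{thm:main}),
specialize it to products and quotients (Corollary~\ref{cor:pq}), and give
two examples. Section~\ref{sec:iso} treats normal and abnormal isoperimetric
problems together (Theorem~\ref{thm:iso}).


\section{Preliminaries}
\label{sec:prelim}

A \emph{time scale} is a nonempty closed set $\T\subseteq\R$. Its jump
operators are
\begin{equation*}
\sigma(t)=\inf\{s\in\T:s>t\},\qquad \rho(t)=\sup\{s\in\T:s<t\},
\end{equation*}
with the value $t$ when the set is empty. We call $t$ \emph{right-dense} if
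$\sigma(t)=t$ and \emph{right-scattered} otherwise. The terms
\emph{left-dense} and \emph{left-scattered} refer in the same way to $\rho$,
and $t$ is \emph{dense} if $\rho(t)=t=\sigma(t)$. Removing from $\T$ its
left-scattered maximum, if there is one, leaves $\T^\kappa$. Intervals are
taken in $\T$, so that $[a,b]^\kappa=[a,\rho(b)]$ for $a<b$. We write
$u^\sigma=u\circ\sigma$.

The \emph{delta derivative} of $u$ at $t\in\T^\kappa$ is the number
$u^\Delta(t)$, if it exists, such that for every $\varepsilon>0$
\begin{equation*}
|u^\sigma(t)-u(s)-u^\Delta(t)(\sigma(t)-s)|\le\varepsilon|\sigma(t)-s|
\end{equation*}
for all $s\in\T$ near $t$. A function is \emph{rd-continuous} if it has finite
left limits at left-dense points and is continuous at right-dense points.
By $C^1_{rd}$ we mean the functions on $\T$ that have an rd-continuous delta
derivative.

Only the following basic facts are needed; see \cite[Chapter~1]{BP}.
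\begin{itemize}
\item[(a)] If $u,w\in C^1_{rd}$, then $u$ is continuous, $u^\sigma$ is
rd-continuous, and
\[(uw)^\Delta=u^\Delta w^\sigma+uw^\Delta.\]
\item[(b)] An rd-continuous function $g$ is bounded on compact intervals and
has an \emph{antiderivative} $G$, that is, $G^\Delta=g$. It is unique up to a
constant, and by definition $\int_c^d g\,\Delta t=G(d)-G(c)$.
\item[(c)] If $c\le d$ and the rd-continuous function $g$ is nonnegative on
$[c,d)$, then $\int_c^d g\,\Delta t\ge0$. In particular, uniform limits pass
under the integral sign.
\end{itemize}
An rd-continuous function given on a compact interval will be extended to
$\T$ by its two end values. The extension is again rd-continuous.


\section{Euler-Lagrange equations}
\label{sec:EL}

Fix $a<b$ in $\T$ and put $I=[a,b]\cap\T^\kappa$. We look for extrema, over
$x\in C^1_{rd}$, of
\begin{equation}
\label{problem}
\mathcal{L}[x]=H(\mathcal{F}_1[x],\ldots,\mathcal{F}_n[x]),\qquad
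\mathcal{F}_i[x]=\int_a^b f_i(t,x^\sigma(t),x^\Delta(t))\Delta t .
\end{equation}
Each of $x(a)$ and $x(b)$ is either prescribed or free, and $x$ is
\emph{admissible} if it takes the prescribed values. The hypotheses are:
\begin{itemize}
\item[(i)] $H:\R^n\to\R$ is of class $C^1$, with partial derivatives $H'_i$;
\item[(ii)] each $f_i=f_i(t,y,v):[a,b]\times\R^2\to\R$ has partial derivatives
$f_{iy}$ and $f_{iv}$ that are continuous in $(y,v)$, uniformly in $t$;
\item[(iii)] for every $x\in C^1_{rd}$, the functions $f_i$, $f_{iy}$,
$f_{iv}$, evaluated at $(t,x^\sigma(t),x^\Delta(t))$, are rd-continuous on $I$.
\end{itemize}
By compactness, the continuity in (ii) is also uniform for $(y,v)$ in a bounded
set. Both (ii) and (iii) hold if $f_i$, $f_{iy}$, $f_{iv}$ are continuous on
$[a,b]\times\R^2$.

\begin{definition}
\label{def:ext}
Let $\|x\|_1=\sup_I|x^\sigma|+\sup_I|x^\Delta|$. An admissible $\tilde x$ is a
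\emph{weak local extremizer} if, for some $\delta>0$, it minimizes or maximizes
$\mathcal{L}$ among the admissible $x$ with $\|x-\tilde x\|_1<\delta$.
\end{definition}

Given $\tilde x$, evaluate $H'_i$ at
$(\mathcal{F}_1[\tilde x],\ldots,\mathcal{F}_n[\tilde x])$ and define the
rd-continuous functions
\begin{equation}
\label{pq}
p(t)=\sum_{i=1}^n H'_i\,f_{iv}(t,\tilde x^\sigma(t),\tilde x^\Delta(t)),\qquad
q(t)=\sum_{i=1}^n H'_i\,f_{iy}(t,\tilde x^\sigma(t),\tilde x^\Delta(t)).
\end{equation}

\begin{theorem}[Malinowska and Torres]
\label{thm:main}
Assume \textup{(i)--(iii)} and let $\tilde x$ be a weak local extremizer of
\eqref{problem}. Then $p$ agrees on $[a,b)$ with an antiderivative $P$ of $q$
that vanishes at each free end-point. Consequently, the Euler-Lagrange equation
\begin{equation}
\label{EL}
p^\Delta(t)-q(t)=0,\qquad t\in[a,b]^\kappa,
\end{equation}
is satisfied, together with the natural boundary conditions
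\begin{align}
p(a)&=0\quad\text{if $x(a)$ is free},\label{left}\\
p(\rho(b))+\int_{\rho(b)}^b q(t)\Delta t&=0\quad\text{if $x(b)$ is free}.
\label{right}
\end{align}
In \eqref{EL}--\eqref{right}, $p$ is continued from $[a,b)$ by $P$. If $b$ is
dense, this does not change $p(b)$.
\end{theorem}

\begin{proof}
Let $h\in C^1_{rd}$. By the mean value theorem, the difference quotient at $0$ of
$\varepsilon\mapsto
f_i(t,\tilde x^\sigma+\varepsilon h^\sigma,\tilde x^\Delta+\varepsilon h^\Delta)$
equals $f_{iy}h^\sigma+f_{iv}h^\Delta$, with the partial derivatives taken at an
intermediate value of $\varepsilon$. All arguments are bounded, so by (ii) this
quotient converges uniformly in $t$. Integrating and applying the chain rule to
$H$, we find
\begin{equation}
\label{first}
\frac{d}{d\varepsilon}\mathcal{L}[\tilde x+\varepsilon h]\Big|_{\varepsilon=0}
=\int_a^b(qh^\sigma+ph^\Delta)\,\Delta t .
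\end{equation}

Put $\alpha=1$ if $x(a)$ is free and $\alpha=0$ if not, and define $\beta$
likewise for $x(b)$. Let $P$ be the antiderivative of $q$ for which
\begin{equation}
\label{P}
\alpha P(a)+\beta P(b)=\int_a^b(p-P)\,\Delta t .
\end{equation}
There is exactly one, since adding a constant $c$ to $P$ changes the difference
of the two sides by $(\alpha+\beta+b-a)c$. Now take
\begin{equation}
\label{h}
h(t)=-\alpha P(a)+\int_a^t(p-P)\,\Delta\tau .
\end{equation}
Then $h\in C^1_{rd}$, $h(a)=-\alpha P(a)$ and $h(b)=\beta P(b)$. The product rule
gives $qh^\sigma+ph^\Delta=(Ph)^\Delta+(p-P)^2$, so
\begin{equation}
\label{squares}
\int_a^b(qh^\sigma+ph^\Delta)\,\Delta t
=\alpha P(a)^2+\beta P(b)^2+\int_a^b(p-P)^2\,\Delta t .
\end{equation}

As $h$ vanishes at each prescribed end-point, $\tilde x+\varepsilon h$ is
admissible. Hence the derivative \eqref{first} is zero, and so is each term on the
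right of \eqref{squares}. Thus $P$ vanishes at each free end-point. By (c),
$\int_a^t(p-P)^2\Delta\tau=0$ for all $t\in[a,b]$, and differentiation gives $p=P$
on $[a,b)$. If $b$ is dense, then $p(b)=P(b)$ by continuity. Finally, \eqref{EL}
reads $P^\Delta=q$, and the left sides of \eqref{left} and \eqref{right} are $P(a)$
and $P(b)$.
\end{proof}

\begin{remark}
\label{rem:linear}
The construction \eqref{P}--\eqref{h} is linear in $(p,q)$, and \eqref{squares}
holds for every pair of rd-continuous functions. Formula \eqref{first} holds at
every $\tilde x\in C^1_{rd}$. So if an admissible function violates the conclusion
of the theorem, then $-h$ is an explicit direction of descent. In fact, for every
$\eta\in C^1_{rd}$ vanishing at the prescribed end-points, the product rule gives
\begin{equation*}
\int_a^b(q\eta^\sigma+p\eta^\Delta)\,\Delta t
=h(a)\eta(a)+h(b)\eta(b)+\int_a^b h^\Delta\eta^\Delta\,\Delta t .
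\end{equation*}
Thus $h$ is the gradient of $\mathcal{L}$ for the inner product on the right.
\end{remark}

\begin{remark}
\label{rem:reading}
Substituting \eqref{pq} into \eqref{EL}--\eqref{right} gives the three formulas of
\cite[Theorem~3.2]{MT}. Two points of notation deserve comment.

First, \eqref{EL} is printed there as $\sum_iH'_i\,(f_{iv}^\Delta-f_{iy})=0$. This
is the same equation whenever the separate derivatives $f_{iv}^\Delta$ exist. In
general only the sum is differentiable. For instance, take $H(z_1,z_2)=z_1+z_2$ and
$f_1=-f_2=|t|v$ on the real interval $[-1,1]$, so that every admissible function is
an extremizer.

Second, continuing $p$ by $P$ matters in only two places: in \eqref{EL} at
$t=\rho(b)$ when $b$ is not dense, and in \eqref{right} when $b$ is left-dense and
right-scattered. There \eqref{pq} would involve $\tilde x^\Delta(b)$, on which
$\mathcal{L}$ does not depend, and the formulas would be false. To see this,
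minimize $\int_0^2(x^\Delta)^2\Delta t$ with $x(0)=0$ and $x(2)$ free, on
$\T=\{0,1,2,3\}$ or on $\T=[0,2]\cup\{3\}$. The function equal to $0$ for $t\le2$
and to $1$ at $t=3$ is a minimizer. For it, \eqref{pq} gives $q=0$, $p=0$ on
$[0,2)$, and $p(2)=2$. With this value of $p(2)$, \eqref{EL} fails at $\rho(2)$ on
both time scales, and \eqref{right} fails on the second. The difficulty with the
value at a left-scattered $b$ was pointed out in \cite[Section~3.1]{FT2}.
\end{remark}

\begin{corollary}
\label{cor:pq}
Let $n=2$ and assume \textup{(ii)} and \textup{(iii)}. The conclusions of
Theorem~\ref{thm:main} hold at a weak local extremizer $\tilde x$ of
$\mathcal{F}_1\mathcal{F}_2$, with $(H'_1,H'_2)$ in \eqref{pq} replaced by
$(\mathcal{F}_2[\tilde x],\mathcal{F}_1[\tilde x])$. They hold at a weak local
extremizer $\tilde x$ of $\mathcal{F}_1/\mathcal{F}_2$ such that
$\mathcal{F}_2[\tilde x]\ne0$, with $(H'_1,H'_2)$ replaced by
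$(1,-\mathcal{F}_1[\tilde x]/\mathcal{F}_2[\tilde x])$.
\end{corollary}

\begin{proof}
The proof above uses $H$ only near
$(\mathcal{F}_1[\tilde x],\mathcal{F}_2[\tilde x])$. Take $H=z_1z_2$ or
$H=z_1/z_2$, and in the second case multiply $p$, $q$ and $P$ by
$\mathcal{F}_2[\tilde x]$.
\end{proof}

\begin{example}
On $\T=\R$, let
\begin{equation*}
\mathcal{L}[x]=\left(\int_0^1x'(t)^2dt\right)\left(\int_0^1tx'(t)\,dt\right),
\qquad x(0)=0,\quad x(1)=1 .
\end{equation*}
At $x(t)=t$ we have $p=1+t$ and $q=0$, hence $P=3/2$ and $h=(t^2-t)/2$. By
\eqref{squares}, the derivative of $\mathcal{L}$ along $h$ is $1/12$. Indeed,
\begin{equation*}
\mathcal{L}[x+\varepsilon h]
=\left(1+\frac{\varepsilon^2}{12}\right)\left(\frac12+\frac{\varepsilon}{12}\right)
=\frac49+\frac{(\varepsilon+2)^3}{144}.
\end{equation*}
The value $\varepsilon=-2$ gives $2t-t^2$, the candidate whose nature is left
undecided in \cite[Example~3.6]{MT}. It is therefore neither a local minimizer nor a
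local maximizer.
\end{example}

Uniformity in (ii) was used only to obtain \eqref{first}, which is also the starting
point of the proof in \cite{MT}. Our argument thus works under any other hypothesis
that justifies \eqref{first}. Some such hypothesis is needed: continuity in $(y,v)$
for each fixed $t$ is not enough.

\begin{example}
\label{ex:uniform}
Let $\T=\R$. Choose a smooth $\psi\ge0$, with compact support in $(0,\infty)$, that
equals $1$ on $[1/8,9/4]$. Put $w(t,y)=\psi(y^2/t)/t$ for $t>0$ and $w(0,y)=0$, and
consider
\begin{equation*}
\mathcal{L}[x]=\int_0^1\bigl(x'(t)+w(t,x(t))\bigr)dt,
\qquad x(0)\text{ free},\quad x(1)=0 .
\end{equation*}
For each $t$ the integrand is smooth in $(y,v)$. If $x\in C^1$, then $x(t)^2/t$ tends
to $0$ or to $\infty$ as $t\downarrow0$. Hence $w$ and $w_y$ vanish along $x$ for
small $t$, and (iii) holds.

Let $x$ be admissible with $\|x\|_1<1/2$, and put $s=x(0)$. Then
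$\mathcal{L}[x]=-s+\int_0^1w\,dt$, which is nonnegative if $s\le0$. If $s>0$, then on
$[s^2,2s^2]$ we have $|x(t)-s|\le s^2\le s/2$, so $w(t,x(t))=1/t$ there and
$\mathcal{L}[x]\ge\log2-s>0$. As $\mathcal{L}[0]=0$, the function $\tilde x=0$ is a
weak local minimizer. But $p\equiv1$, and \eqref{left} fails.
\end{example}


\section{Isoperimetric problems}
\label{sec:iso}

We now add to \eqref{problem} the constraint
\begin{equation}
\label{constraint}
\mathcal{K}[x]=K(\mathcal{G}_1[x],\ldots,\mathcal{G}_m[x])=k,\qquad
\mathcal{G}_j[x]=\int_a^b g_j(t,x^\sigma(t),x^\Delta(t))\Delta t ,
\end{equation}
where $k\in\R$ is given. Each end-point may still be prescribed or free. Weak local
extremizers are defined as in Definition~\ref{def:ext}, among the admissible
functions that satisfy \eqref{constraint}. Given $\tilde x$, let $(p_1,q_1)$ and
$(p_2,q_2)$ be the pairs \eqref{pq} formed for $\mathcal{L}$ and for $\mathcal{K}$,
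respectively.

\begin{definition}
A weak local extremizer is \emph{abnormal} if $p_2$ agrees on $[a,b)$ with an
antiderivative of $q_2$ that vanishes at each free end-point. Otherwise it is
\emph{normal}.
\end{definition}

\begin{theorem}
\label{thm:iso}
Suppose that the data of both $\mathcal{L}$ and $\mathcal{K}$ satisfy
\textup{(i)--(iii)}, and let $\tilde x$ be a weak local extremizer of \eqref{problem}
subject to \eqref{constraint}. Then, for some $(\lambda_0,\lambda)\ne(0,0)$, the
conclusions of Theorem~\ref{thm:main} hold with
\begin{equation*}
p=\lambda_0p_1-\lambda p_2,\qquad q=\lambda_0q_1-\lambda q_2 .
\end{equation*}
If $\tilde x$ is normal, one can take $\lambda_0=1$.
\end{theorem}

\begin{proof}
Let $h_j$ be the variation \eqref{h} built from $(p_j,q_j)$, and set
\begin{equation*}
\Phi(\varepsilon_1,\varepsilon_2)=\bigl(\mathcal{L}[x],\mathcal{K}[x]\bigr),
\qquad x=\tilde x+\varepsilon_1h_1+\varepsilon_2h_2 .
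\end{equation*}
By \eqref{first}, (i) and (ii), the map $\Phi$ is of class $C^1$. Its Jacobian matrix
at the origin is singular. Otherwise the inverse function theorem would give admissible
functions arbitrarily close to $\tilde x$, with $\mathcal{K}=k$ and with values of
$\mathcal{L}$ on both sides of $\mathcal{L}[\tilde x]$. The rows of the matrix are
therefore dependent, which means that for some $(\lambda_0,\lambda)\ne(0,0)$
\begin{equation*}
\int_a^b(qh_j^\sigma+ph_j^\Delta)\,\Delta t=0,\qquad j=1,2 .
\end{equation*}
By linearity, the variation \eqref{h} built from $(p,q)$ is
$\lambda_0h_1-\lambda h_2$. So the left side of \eqref{squares} is zero, and we
conclude as in Theorem~\ref{thm:main}. If $\lambda_0=0$, the conclusion says that
$\tilde x$ is abnormal. In the normal case we may thus divide by $\lambda_0$.
\end{proof}

\begin{remark}
With both end-points prescribed and the conventions of Remark~\ref{rem:reading},
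Theorem~\ref{thm:iso} gives \cite[Theorems~4.3 and~4.5]{MT}. The argument with a
singular Jacobian matrix is classical (see, e.g., \cite{Troutman}). Identity
\eqref{squares} lets us apply it to one explicit pair of variations.
\end{remark}


\end{document}
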